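\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PG}{\operatorname{PG}}
\newcommand{\RM}{\operatorname{RM}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Fractional Spreads and the Exact Service Rate Regions of First Order and of Long Systematic Binary Reed-Muller Codes}
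\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a coded storage system is the set of request rates that its servers can sustain. For the binary first order Reed-Muller code of dimension $k$ and servers of unit rate, Kazemi, Kurz, and Soljanin found this region for one non-systematic generator matrix. For a systematic matrix with $k\ge5$, they gave an outer bound. We prove that this bound is exact for every $k\ge 5$, and we extend the result to all orders. Namely, we determine the region of every systematic generator matrix of $\RM(r,m)$ whenever $k\le 2^{m-r-1}$, which holds for all $m\ge5r$. For each $r$, the range of $m$ in which our formula holds for all such matrices can be enlarged by at most one value. We also determine the region of every non-systematic generator matrix of $\RM(1,m)$, $m\ge2$. The main tool is a sharp theorem in finite geometry: if at most $(q^{m-t}-1)/(q-1)$ points are deleted from $\PG(m-1,q)$, then the remaining points can be fractionally partitioned into $t$-dimensional subspaces of $\F_q^m$.
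\end{abstract}

\section{Introduction}

In a coded storage system, $k$ files are mapped by a generator matrix $\G$ to $n$ symbols, one for each server. A request for a file occupies all servers in one of the recovery sets of that file, and each server works at a bounded rate. The service rate region $\cS(\G)$ consists of those vectors of request rates $\blam=(\lambda_1,\dots,\lambda_k)$ that can be routed without overloading a server~\cite{aktas}. It depends on the generator matrix, and not only on the code. Unless stated otherwise, all codes below are binary and all servers have rate one.

Kazemi, Kurz, and Soljanin~\cite{kks} studied this region by viewing the columns of $\G$ as points of a projective space. For the first order Reed-Muller code, they determined the region of one non-systematic matrix~\cite[Theorem~2]{kks}. For a systematic matrix, they treated $k\le4$, and they showed that for $k\ge5$ every vector in the region satisfies~\cite[Theorem~3]{kks}
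\begin{equation}\label{eq:kks}
\sum_{i\notin\cI}\lambda_i+\sum_{i\in\cI}(3\lambda_i-2)\le 2^{k-1}\qquad\text{for all }\cI\subseteq\{1,\dots,k\}.
\end{equation}
To meet~\eqref{eq:kks} with equality, one has to saturate every server using only the smallest available recovery sets. If a single file is requested, symmetry does this. If many files are requested, their systematic servers are busy and the symmetry is lost. This paper shows how to saturate the remaining servers, wherever the busy ones are located, as long as there are not too many of them.

\subsection{Previous and Related Work}

Inequality~\eqref{eq:kks} was extended to all systematic codes by the dual distance bound of Alfarano, Ravagnani, and Soljanin~\cite{ars}; see also~\cite{akrs}. Ly and Soljanin~\cite{ls} showed that this bound is attained for one file if the minimum weight dual codewords form a $2$-design. The work closest to ours is that of Yadav, Choudhary, and Bhaintwal~\cite{ycb}. They attain the bound on the total rate of $t$ files if these codewords form a $(t+1)$-design. Reed-Muller codes provide $3$-designs, so this settles the total rate of two files.

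A second line of work concerns the non-systematic matrix of $\RM(r,m)$ whose rows are the monomials. Ly, Soljanin, and Lalitha~\cite{lsl} placed its region between two simplices that differ by a factor of at most two. Yu, Sun, and Zhang~\cite{ysz} found the region for $m=r+1$ and studied its two-dimensional projections for general $m$. The first order case is revisited in~\cite{cb} through the Plotkin construction.

On the geometric side, the points left uncovered by a partial spread are usually studied by counting in hyperplanes~\cite{hkk}, and we use the same count to prove sharpness. Partitions of multisets of points into subspaces are studied in~\cite{kurz}. For $q=t=2$, the existence part of our Theorem~\ref{thm:spread} is the special case, for Cayley graphs of $\F_2^m$, of the fractional Nash-Williams conjecture on triangle decompositions. That conjecture was recently proved by Delcourt and Postle~\cite{dp}. Like them, we start from Farkas' lemma, but we do not use their theorem. The rule of filling the systematic servers first comes from the water-filling algorithm for MDS codes~\cite{aktas}.

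\subsection{Main Contributions}

We first prove a sharp bound on the number of arbitrary points that can be removed from a projective space if the rest is to be fractionally partitioned into $t$-subspaces (Theorem~\ref{thm:spread}).

We deduce that, for every systematic generator matrix of $\RM(r,m)$ with $1\le r<m$, the dual distance bound is exact on all demands that involve at most $2^{m-r-1}$ files. This determines the whole region when $k\le2^{m-r-1}$. With one additional construction, it also shows that~\eqref{eq:kks} is exact for all $k\ge5$ (Theorem~\ref{thm:main}). The number $2^{m-r-1}$ of files cannot be increased in general, and the range of $m$ is optimal up to one value for each $r$ (Theorem~\ref{thm:sharp}).

Finally, we determine the region of every non-systematic generator matrix of $\RM(1,m)$ for $m\ge2$ (Theorem~\ref{thm:first}). This completes the first order case. We do not determine the regions of non-systematic matrices of order $r\ge2$, such as the one in~\cite{lsl,ysz}. \textit{Lemmas and corollaries are proved in the Appendix.}

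\section{Problem Statement}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $\#A$ for the size of a set $A$. The unit vectors are $\vek{e}_i$, the all-zero and all-one vectors are $\vek 0$ and $\vek 1$, and $\vek 1_{\cI}=\sum_{i\in\cI}\vek e_i$. For a real function $w$ on a finite set and a subset $A$, we put $w(A)=\sum_{x\in A}w(x)$.

\subsection{Service Rate of Codes}

Let $\G$ be a binary $k\times n$ generator matrix, and let $\vek g_x$ be its column belonging to server $x$. A set $R$ of servers is a \emph{recovery set} for file $f_i$ if $\sum_{x\in R}\vek g_x=\vek e_i$. Allowing only the minimal such sets would not change the region defined below.

An \emph{allocation} assigns a rate $\lambda_{i,R}\ge0$ to each recovery set $R$ of each file $f_i$. Given server rates $\bmu=(\mu_x)$, it \emph{serves} $\blam\in\R^k_{\ge0}$ if
\[
\sum_{R}\lambda_{i,R}=\lambda_i\quad\text{for all }i\in[k],\qquad
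\sum_{i=1}^k\sum_{R\ni x}\lambda_{i,R}\le\mu_x\quad\text{for all servers }x.
\]
The double sum is the \emph{load} of $x$. The service rate region $\cS(\G,\bmu)$ is the set of vectors that can be served, and $\cS(\G)=\cS(\G,\vek 1)$. The region is convex, and it is closed under decreasing coordinates within $\R_{\ge0}^k$.

We need two standard facts from linear programming.

\begin{proposition}[Farkas' lemma~\cite{mg}]\label{prop:farkas}
A real vector $\vek b$ is a non-negative combination of $\vek v_1,\dots,\vek v_N$ if and only if every $\vek w$ with $\vek w^\top\vek v_j\ge0$ for all $j$ satisfies $\vek w^\top\vek b\ge0$.
\end{proposition}

\begin{proposition}\label{prop:cube}
Let $a\le b$ be integers. A vector in $[0,1]^N$ with coordinate sum in $[a,b]$ is a convex combination of $0/1$-vectors with coordinate sums in $[a,b]$.
\end{proposition}

\begin{proof}
These vectors form a polytope. A vertex has at most one fractional coordinate. If it has one, then its coordinate sum equals $a$ or $b$, which is impossible.
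\end{proof}

\subsection{Reed-Muller Codes}

Let $1\le r<m$ and $\cV=\F_2^m$. A \emph{$t$-subspace} is a linear subspace of dimension $t$, and a \emph{$t$-flat} is a coset of a $t$-subspace. The code $\RM(r,m)$ consists of the evaluations on $\cV$ of the binary polynomials of degree at most $r$. We identify the servers with the elements of $\cV$ and write
\[
n=2^m,\qquad k=K(m,r):=\sum_{j=0}^r\binom mj,\qquad D=2^{r+1}.
\]

\begin{proposition}[{\cite[Ch.~13]{ms}}]\label{prop:rm}
The code $\RM(r,m)$ has dimension $k$. Its dual has minimum distance $D$, and the dual codewords of weight $D$ are the indicator vectors of the $(r+1)$-flats.
\end{proposition}

The matrix $\G$ is \emph{systematic} if there are \emph{information points} $\vek p_1,\dots,\vek p_k\in\cV$ with $\vek g_{\vek p_i}=\vek e_i$. For the \emph{standard} systematic matrix, these are the vectors of Hamming weight at most $r$. This choice is possible because evaluating the monomials of degree at most $r$ at these vectors gives a unitriangular matrix.

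\begin{lemma}\label{lem:rec}
Let $\G$ generate $\RM(r,m)$, and let $\vek g_{\vek p}=\vek e_i$. Every recovery set for $f_i$ other than $\{\vek p\}$ has at least $D-1$ elements. Those with exactly $D-1$ elements are the sets $F\setminus\{\vek p\}$, where $F$ is an $(r+1)$-flat through $\vek p$.
\end{lemma}

Let $m_0(r)$ be the least integer $m>r$ with $K(m,r)\le2^{m-r-1}$. For $r=1,\dots,5$, its values are $5,9,13,17,21$.

\begin{lemma}\label{lem:m0}
For every $r\ge1$, we have $m_0(r)\le5r$. If $m\ge m_0(r)$, then $K(m,r)\le2^{m-r-1}$. If $r<m\le m_0(r)-2$, then $K(m-1,r)>2^{m-r-1}$.
\end{lemma}

\section{Geometric View on Achievability}

If an information point is taken as the origin, then by Lemma~\ref{lem:rec} the smallest non-systematic recovery sets of its file are subspaces with the zero vector removed. Saturating the idle servers with them is a partition problem in projective space, which we treat over any finite field.

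The points, lines, and hyperplanes of $\PG(m-1,q)$ are the subspaces of $\F_q^m$ of dimension $1$, $2$, and $m-1$. We identify a $j$-subspace with its set of $\theta_j=(q^j-1)/(q-1)$ points.

\begin{definition}
Let $\cX$ be a set of points of $\PG(m-1,q)$. A \emph{fractional $t$-spread with holes $\cX$} is a family of weights $\alpha_U\ge0$ on the $t$-subspaces $U$ such that $\sum_{U\ni x}\alpha_U$ equals $0$ for $x\in\cX$ and equals $1$ for all other points $x$.
\end{definition}

\begin{theorem}\label{thm:spread}
Let $1\le t\le m$, and let $\cX$ be a set of points of $\PG(m-1,q)$. If $\#\cX\le\theta_{m-t}$, then there is a fractional $t$-spread with holes $\cX$. If $\cX$ lies in a hyperplane, then this condition is also necessary.
\end{theorem}

\begin{proof}
Put $s=\#\cX$.

\underline{Converse}: Let $\cX$ lie in a hyperplane $\cH$, and let $(\alpha_U)$ be a fractional $t$-spread with holes $\cX$. Counting all points gives $\sum_U\alpha_U=(\theta_m-s)/\theta_t$. Each of the $q^{m-1}$ points outside $\cH$ is covered with weight one, and a $t$-subspace contains at most $q^{t-1}$ of them. Hence $q^{m-1}\le q^{t-1}(\theta_m-s)/\theta_t$, that is, $s\le\theta_m-q^{m-t}\theta_t=\theta_{m-t}$.

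\underline{Achievability}: Let $s\le\theta_{m-t}$, and let $A$ be the set of points outside $\cX$. We use induction on $t$. For $t=1$, give weight one to each point of $A$.

Let $t\ge2$, and let $w:A\to\R$ satisfy $w(U)\ge0$ for every $t$-subspace $U\subseteq A$. By Proposition~\ref{prop:farkas}, it suffices to show that $w(A)\ge0$. Choose a point $x\in A$ at which $w$ is smallest. We may assume that $w(x)<0$.

The quotient by $x$ is a space $\PG(m-2,q)$. Its points are the lines through $x$, and its $(t-1)$-subspaces are the $t$-subspaces through $x$. Let $\cX'$ be the set of lines through $x$ that meet $\cX$. Then
\[
\#\cX'\le s\le\theta_{(m-1)-(t-1)}.
\]
By induction, the quotient has a fractional $(t-1)$-spread with holes $\cX'$. We regard it as a family of weights $\alpha_U$ on the $t$-subspaces through $x$. A subspace of positive weight contains no line of $\cX'$, so it lies in $A$.

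Split $A\setminus\{x\}$ into the set $B$ of its points on lines of $\cX'$ and the set $C$ of its other points. The weights $\alpha_U$ cover each point of $B$ with weight zero and each point of $C$ with weight one. They cover $x$ with weight
\[
\sigma=\sum_U\alpha_U=\frac{\#C}{\theta_t-1}=\frac{\theta_m-s-(h+1)}{\theta_t-1},\qquad\text{where }h=\#B.
\]
A line of $\cX'$ has $q+1$ points, among which are $x$ and a point of $\cX$. Thus $h\le(q-1)s$, and
\[
\theta_t(h+1)+s\le\theta_t+q^ts\le\theta_t+q^t\theta_{m-t}=\theta_m .
\]
This says that $\sigma\ge h+1$. Since $w(x)$ is negative and is the minimum of $w$, we obtain
\[
0\le\sum_U\alpha_Uw(U)=\sigma w(x)+w(C)\le(h+1)w(x)+w(C)\le w(x)+w(B)+w(C)=w(A).\qedhere
\]
\end{proof}

We apply Theorem~\ref{thm:spread} in the following form, in which $c(\vek x)$ stands for the capacity that is still free at server $\vek x$.

\begin{corollary}\label{cor:fill}
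Let $1\le t\le m$ and $\vek p\in\cV$, and let $c:\cV\to[0,1]$ satisfy $c(\vek p)=0$. Suppose that
\begin{enumerate}
\item[(i)] $c(\cV)\ge2^m-2^{m-t}$, or
\item[(ii)] $(m,t)=(4,2)$, and $c=1$ outside a set of five affinely independent points.
\end{enumerate}
Then there are weights $\alpha_F\ge0$ on the $t$-flats $F$ through $\vek p$ such that $\sum_{F\ni\vek x}\alpha_F=c(\vek x)$ for all $\vek x\ne\vek p$. Their sum is $c(\cV)/(2^t-1)$.
\end{corollary}

\section{Service Rate Region of Systematic Reed-Muller Codes}

For $\RM(r,m)$, the dual distance bound of~\cite{ars} is the polytope
\[
\cQ(r,m)=\Big\{\blam\in\R^k_{\ge0}:\ \sum_{i\notin\cI}\lambda_i+\sum_{i\in\cI}\big((D-1)\lambda_i-(D-2)\big)\le2^m\ \ \forall\,\cI\subseteq[k]\Big\}.
\]
For $r=1$, these are the inequalities~\eqref{eq:kks}. Given $\blam\in\R^k_{\ge0}$, put
\[
y_i=\min\{\lambda_i,1\},\qquad z_i=\lambda_i-y_i,\qquad Y=\sum_iy_i,\qquad Z=\sum_iz_i .
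\]
The strongest inequality is the one with $\cI=\{i:\lambda_i>1\}$. Hence $\blam\in\cQ(r,m)$ if and only if
\begin{equation}\label{eq:cap}
Y+(D-1)Z\le n.
\end{equation}

\subsection{The Exact Region}

\begin{theorem}\label{thm:main}
Let $1\le r<m$, and let $\G$ be any systematic generator matrix of $\RM(r,m)$.
\begin{enumerate}
\item[(a)] A vector $\blam\in\R^k_{\ge0}$ with $\sum_i\min\{\lambda_i,1\}\le2^{m-r-1}$ lies in $\cS(\G)$ if and only if it lies in $\cQ(r,m)$.
\item[(b)] If $m\ge m_0(r)$, or if $(r,m)=(1,4)$, then
\[
\cS(\G)=\cQ(r,m).
\]
In particular, this holds for all $m\ge5r$, and for all first order codes of dimension $k\ge5$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Converse}: We recall the count of~\cite{kks,ars}, which is valid for all $r$ and $m$. Suppose that an allocation serves $\blam$ and gives rate $s_i$ to $\{\vek p_i\}$. Then $s_i\le y_i$. By Lemma~\ref{lem:rec}, the sum $L$ of all loads satisfies
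\begin{equation}\label{eq:load}
n\ge L\ge\sum_{i=1}^k\big(s_i+(D-1)(\lambda_i-s_i)\big)\ge Y+(D-1)Z.
\end{equation}
Thus $\cS(\G)\subseteq\cQ(r,m)$.

\underline{Achievability}: Let $\blam$ satisfy~\eqref{eq:cap}. Give rate $y_i$ to $\{\vek p_i\}$ for every $i$. The free capacities are then $c(\vek p_i)=1-y_i$ at the information points and $c(\vek x)=1$ elsewhere, so $c(\cV)=n-Y>0$.

Put $t=r+1$. Under the hypothesis of (a), condition (i) of Corollary~\ref{cor:fill} holds. It also holds if $m\ge m_0(r)$, because then $Y\le k\le2^{m-r-1}$ by Lemma~\ref{lem:m0}. If $(r,m)=(1,4)$, then affine functions take arbitrary values on the five information points. These points are therefore affinely independent, and condition (ii) holds.

For each $i$ with $z_i>0$, we have $c(\vek p_i)=0$. Corollary~\ref{cor:fill} provides weights $\alpha^{(i)}_F$ on the $(r+1)$-flats through $\vek p_i$, with sum $(n-Y)/(D-1)$. Give the recovery set $F\setminus\{\vek p_i\}$ of $f_i$ the rate
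\[
\frac{(D-1)z_i}{n-Y}\,\alpha^{(i)}_F .
\]
In total, file $f_i$ receives $y_i+z_i=\lambda_i$. The additional load of a server $\vek x$ is $c(\vek x)(D-1)Z/(n-Y)$, which is at most $c(\vek x)$ by~\eqref{eq:cap}.
\end{proof}

The next corollary extends the total rate formula of~\cite{ycb} for Reed-Muller codes from two files to $2^{m-r-1}$ files. It also describes the region as a convex hull.

\begin{corollary}\label{cor:sum}
Let $\G$ be a systematic generator matrix of $\RM(r,m)$. For $\cI\subseteq[k]$ with $1\le\#\cI\le2^{m-r-1}$,
\[
\max_{\blam\in\cS(\G)}\ \sum_{i\in\cI}\lambda_i=\#\cI+\frac{n-\#\cI}{D-1}.
\]
Under the hypothesis of Theorem~\ref{thm:main}(b),
\[
\cS(\G)=\conv\Big(\{\vek 1_{\cI}:\cI\subseteq[k]\}\cup\Big\{\vek 1_{\cI}+\frac{n-\#\cI}{D-1}\,\vek e_i:\ i\in\cI\subseteq[k]\Big\}\Big).
\]
\end{corollary}

Since the holes in Theorem~\ref{thm:spread} are arbitrary, we can also allow slow or failed servers.

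\begin{corollary}\label{cor:fail}
Let $\G$ be a systematic generator matrix of $\RM(r,m)$, let $\bmu\in[0,1]^{\cV}$, and put $\delta=\sum_{\vek x}(1-\mu_{\vek x})$. If $k+\delta\le2^{m-r-1}$, then
\[
\cS(\G,\bmu)=\Big\{\blam\in\R^k_{\ge0}:\ \sum_{i=1}^k\big(\lambda_i+(D-2)\max\{\lambda_i-\mu_{\vek p_i},0\}\big)\le n-\delta\Big\}.
\]
\end{corollary}

\begin{example}
The code $\RM(2,9)$ has $n=512$ and $k=46$. The region of each of its systematic generator matrices is given by $\sum_i\max\{\lambda_i,7\lambda_i-6\}\le512$, and the largest total rate is $788/7$. Corollary~\ref{cor:fail} gives the exact region after the failure of any $18$ servers.
\end{example}

\subsection{Sharpness of the Range}

\begin{theorem}\label{thm:sharp}
Let $\G$ be a systematic generator matrix of $\RM(r,m)$ with more than $2^{m-r-1}$ information points in some $(m-1)$-flat. Then $\cQ(r,m)\setminus\cS(\G)$ contains a vector with exactly $2^{m-r-1}+1$ non-zero entries. The standard systematic matrix satisfies this hypothesis whenever $r<m\le m_0(r)-2$.
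\end{theorem}

\begin{proof}
Put $a=2^{m-r-1}+1$, and number the files so that $\vek p_1,\dots,\vek p_a$ lie in an $(m-1)$-flat. The vector
\[
\blam=\vek 1_{[a]}+\frac{n-a}{D-1}\,\vek e_1
\]
satisfies~\eqref{eq:cap} with equality. Suppose that it can be served. Then all inequalities in~\eqref{eq:load} are equalities. So every server has load one, and $\{\vek p_i\}$ has rate one for each $i\le a$. Moreover, the rest of $\lambda_1$ is carried by sets $F\setminus\{\vek p_1\}$, where $F$ is an $(r+1)$-flat through $\vek p_1$.

Take $\vek p_1$ as the origin. The rates of these sets form a fractional $(r+1)$-spread of $\PG(m-1,2)$ with holes $\vek p_2,\dots,\vek p_a$. The holes lie in a hyperplane, and there are $2^{m-r-1}>\theta_{m-r-1}$ of them. This contradicts Theorem~\ref{thm:spread}.

The standard matrix has $K(m-1,r)$ information points with last coordinate zero. The final assertion therefore follows from Lemma~\ref{lem:m0}.
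\end{proof}

Thus the statement that all systematic generator matrices of $\RM(r,m)$ have the region $\cQ(r,m)$ is true for $m\ge m_0(r)$ and false for $r<m\le m_0(r)-2$. For $r=1$, it is also true at the remaining value $m=4$. We do not decide the value $m=m_0(r)-1$ for general $r$.

\section{Service Rate Region of First Order Reed-Muller Codes}

Let $m\ge2$, and let $\G$ be an arbitrary generator matrix of $\RM(1,m)$, so that $k=m+1$. The codewords are the affine functions $\varphi:\cV\to\F_2$, and each file is a non-zero linear functional of $\varphi$. There are $2n-1$ such functionals, namely $\varphi(\vek p)$ for $\vek p\in\cV$ and $\varphi(\vek u)+\varphi(\vek 0)$ for $\vek u\ne\vek 0$. Hence $[k]$ splits into two sets $\cP$ and $\cD$.
\begin{itemize}
\item For $i\in\cP$, we have $f_i=\varphi(\vek p_i)$ for a point $\vek p_i$. These points are distinct, and Lemma~\ref{lem:rec} applies with $D=4$.
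\item For $j\in\cD$, there is a direction $\vek u_j\ne\vek 0$ with $f_j=\varphi(\vek x)+\varphi(\vek x+\vek u_j)$ for all $\vek x$. Every pair $\{\vek x,\vek x+\vek u_j\}$ is a recovery set for $f_j$, and no smaller set is.
\end{itemize}
The matrix is systematic exactly when $\cD$ is empty.

\subsection{Non-Systematic Generator Matrices}

The following theorem contains~\cite[Theorem~2]{kks} as the case $\#\cP=1$. Its converse uses the two bounding arguments of~\cite{kks}. The new part is that these bounds are achievable for every $\cP$.

\begin{theorem}\label{thm:first}
For $m\ge2$ and every non-systematic generator matrix $\G$ of $\RM(1,m)$,
\[
\cS(\G)=\Big\{\blam\in\R^k_{\ge0}:\ \sum_{i=1}^k\lambda_i\le2^{m-1},\ \ \sum_{i\in\cP}\max\{\lambda_i,3\lambda_i-2\}+2\sum_{j\in\cD}\lambda_j\le2^m\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\varphi$ be the codeword for which all files equal one, and let $\cH$ be its support. Since $\cD\ne\emptyset$, the function $\varphi$ is not constant. Thus $\cH$ is an $(m-1)$-flat. It contains $\vek p_i$ for all $i\in\cP$, and its complement is $\cH+\vek u_j$ for all $j\in\cD$.

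\underline{Converse}: The values of $\varphi$ on any recovery set add up to one. So every recovery set meets $\cH$, and $\sum_i\lambda_i\le\#\cH=2^{m-1}$. As in~\eqref{eq:load}, a file with index $i\in\cP$ causes a total load of at least $\max\{\lambda_i,3\lambda_i-2\}$. A file with index $j\in\cD$ causes a total load of at least $2\lambda_j$. This gives the second inequality.

\underline{Achievability}: Let $\blam$ satisfy both inequalities. Define $\vek y\in[0,1]^k$ by $y_i=\min\{\lambda_i,1\}$ on $\cP$ and $y_j=0$ on $\cD$. Put
\[
Y=\sum_{i\in\cP}y_i,\qquad Z=\sum_{i\in\cP}(\lambda_i-y_i),\qquad N=\sum_{j\in\cD}\lambda_j .
\]
Then $Y\le\#\cP\le m\le n/2$, and the two inequalities become
\begin{equation}\label{eq:polygon}
Z+N\le n/2-Y,\qquad 3Z+2N\le n-Y .
\end{equation}

For any $j\in\cD$, we can serve $\vek y+(n/2-Y)\vek e_j$. Indeed, give rate $y_i$ to each set $\{\vek p_i\}$, and give each pair $\{\vek x,\vek x+\vek u_j\}$ with $\vek x\in\cH$ the capacity left at $\vek x$. By convexity, this settles the case $Z=0$.

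Now let $Z>0$. Then $\blam$ is a convex combination of vectors $\vek y+Z\vek e_i+N\vek e_j$ with $i\in\cP$, $y_i=1$, and $j\in\cD$. Fix such $i$ and $j$. For fixed $\vek y$, it suffices to treat the vertices $(Z,N)$ of the polygon that~\eqref{eq:polygon} defines in $\R^2_{\ge0}$. Those with $Z=0$ were treated above. The others give the vectors
\begin{align*}
\vek a&=\vek y+\tfrac{n-Y}{3}\,\vek e_i\quad\text{and}\quad \vek b=\vek y+Y\vek e_i+(n/2-2Y)\vek e_j&&\text{if }Y\le n/4,\\
\vek d&=\vek y+(n/2-Y)\vek e_i&&\text{if }Y\ge n/4.
\end{align*}
In each case, we serve $\vek y$ from the systematic servers. For $\vek a$, the remainder is served by Corollary~\ref{cor:fill}(i) with $t=2$ and $\vek p=\vek p_i$.

The vectors $\vek b$ and $\vek d$ are affine functions of $\vek y$, and $n/4$ is an integer. By Proposition~\ref{prop:cube}, we may assume that $\vek y$ is a $0/1$-vector, still supported in $\cP$ and with $y_i=1$. We may also assume $Y\ne n/4$, since otherwise $\vek a=\vek b=\vek d$.

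Take $\vek p_i$ as the origin, so that $\cH$ is a subspace. Put $\vek u=\vek u_j$ and $T=\{\vek p_l:y_l=1\}$. Then $\vek 0\in T\subseteq\cH$ and $\#T=Y$. By Lemma~\ref{lem:rec}, any three distinct non-zero vectors with sum zero form a recovery set for $f_i$.

\emph{The vector $\vek d$.} The condition $n/4<Y\le m$ forces $(m,Y)=(2,2)$ or $(3,3)$. In the first case, $\vek d=\vek y$. In the second, $\vek d=\vek y+\vek e_i$, and we give rate one to $\{\vek u,\vek x,\vek x+\vek u\}$, where $\vek x$ is the point of $\cH\setminus T$.

\emph{The vector $\vek b$.} Here $1\le Y<n/4$ and $Y\le m$, so $m\ge3$. We have $3Y-2\le n/2$, because $Y=1$ for $m=3$, $Y\le3$ for $m=4$, and $3m-2\le2^{m-1}$ for $m\ge5$. For $\vek p\in T$, define
\[
A_{\vek p}=\cH\setminus\big(T\cup(T+\vek p)\big),
\]
and note that $A_{\vek p}+\vek p=A_{\vek p}$. We have $\#A_{\vek 0}=n/2-Y\ge Y$. For $\vek p\ne\vek 0$, the sets $T$ and $T+\vek p$ share $\vek 0$ and $\vek p$, so $\#A_{\vek p}\ge n/2-2Y+2\ge Y$. Consequently,
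\[
\beta(\vek x):=\sum_{\vek p\in T:\ \vek x\in A_{\vek p}}\frac1{\#A_{\vek p}}\le1\quad\text{for }\vek x\in\cH\setminus T,\qquad\text{and}\qquad\beta(\cH\setminus T)=Y.
\]
For all $\vek p\in T$ and $\vek x\in A_{\vek p}$, give rate $1/\#A_{\vek p}$ to the recovery set
\[
\{\vek p+\vek u,\ \vek x+\vek u,\ \vek x+\vek p\}
\]
of $f_i$. These rates add up to $Y$. They put load zero on the points of $T$ and load one on the points of $T+\vek u$. For $\vek x\in\cH\setminus T$, they put load $\beta(\vek x)$ on $\vek x+\vek u$. They also put load $\beta(\vek x)$ on $\vek x$, since $A_{\vek p}+\vek p=A_{\vek p}$. We can therefore give each pair $\{\vek x,\vek x+\vek u\}$ with $\vek x\in\cH\setminus T$ the rate $1-\beta(\vek x)$. File $f_j$ receives $(n/2-Y)-Y$, as required.
\end{proof}

\subsection{Systematic Generator Matrices}

For $k\ge5$, Theorem~\ref{thm:main} shows that the region is given by~\eqref{eq:kks}. For $k\le4$, it is given by the inequalities in~\cite[Theorem~3]{kks}. The case $k=4$ needs a small supplement. The inequalities stated there are correct, but the list of vertices in the arXiv version of~\cite{kks} omits the permutations of $(\frac83,\frac23,\frac23,\frac23)$. We add the missing allocation in the Appendix.

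\begin{lemma}[{cf.~\cite[Theorem~3]{kks}}]\label{lem:four}
For a systematic generator matrix $\G$ of $\RM(1,3)$,
\[
\cS(\G)=\Big\{\blam\in\R^4_{\ge0}:\ \sum_{j\ne i}\lambda_j\le4,\ \ 3\lambda_i+\sum_{j\ne i}\lambda_j\le10\ \ \forall\, i\in[4]\Big\}.
\]
\end{lemma}

Together with Theorem~\ref{thm:first}, this gives the service rate region of every generator matrix of $\RM(1,m)$ for all $m\ge2$.

\appendix[Proofs of Lemmas and Corollaries]

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
A set $R$ is a recovery set for $f_i$ if and only if the symmetric difference of $R$ and $\{\vek p\}$ is the support of a dual codeword. If $R\ne\{\vek p\}$, this codeword is non-zero. Proposition~\ref{prop:rm} then gives $\#R\ge D-1$, with equality exactly when $\vek p\notin R$ and $R\cup\{\vek p\}$ is an $(r+1)$-flat.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:m0}]
For $M\ge r$, put $g_r(M)=2^{r-M}K(M,r)$. Then $m_0(r)$ is the least $M$ with $g_r(M)\le1/2$. The entropy bound $K(5r,r)\le(5^5/4^4)^r$ gives $g_r(5r)\le(3125/4096)^r<1/2$ for $r\ge3$. Also $g_1(5)=3/8$ and $g_2(10)=7/32$. Hence $m_0(r)\le5r$.

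Pascal's rule gives
\begin{equation}\label{eq:pascal}
\frac{g_r(M+1)}{g_r(M)}=\frac12\Big(1+\frac{K(M,r-1)}{K(M,r)}\Big).
\end{equation}
So $g_r$ is decreasing, which proves the second assertion.

For the third, we show that $g_r(M)\le1$ implies $g_r(M+2)\le1/2$. Concatenating vectors shows that
\[
g_{r+r'}(M+M')\ge g_r(M)\,g_{r'}(M').
\]
For $\rho=1,2,3,4$, the values of $g_\rho(4\rho-2)$ are $\frac32$, $\frac{22}{16}$, $\frac{176}{128}$, $\frac{1471}{1024}$, and all of them exceed one. Write $r=4j+\rho$ with $\rho\in[4]$. Then $g_r(14j+4\rho-2)>1$. Thus $g_r(M)\le1$ forces $M\ge14j+4\rho-1\ge\frac72r-1$.

For every $M\ge\frac72r-1$ and $1\le l\le r$, we have
\[
\binom M{l-1}\Big/\binom Ml=\frac{l}{M-l+1}\le\frac r{M-r+1}\le\frac25 .
\]
So the ratio in~\eqref{eq:pascal} is at most $0.7$. Using this at $M$ and at $M+1$ gives $g_r(M+2)\le0.49\,g_r(M)\le1/2$.

Now let $r<m\le m_0(r)-2$. Then $g_r(m+1)>1/2$, and therefore $g_r(m-1)>1$. This is the inequality $K(m-1,r)>2^{m-r-1}$.
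\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fill}]
Take $\vek p$ as the origin, and identify $\cV\setminus\{\vek 0\}$ with $\PG(m-1,2)$. In case (i), the function $1-c$ has sum at most $2^{m-t}-1=\theta_{m-t}$ on $\cV\setminus\{\vek 0\}$. By Proposition~\ref{prop:cube}, it is a convex combination of indicator functions of sets $\cX$ with $\#\cX\le\theta_{m-t}$. The same combination of the fractional spreads from Theorem~\ref{thm:spread} gives the weights.

In case (ii), $\vek p$ is one of the five points, and we may take the other four to be $\vek e_1,\dots,\vek e_4$. The same argument applies once every $\cX\subseteq\{\vek e_1,\dots,\vek e_4\}$ is known to be the set of holes of a fractional $2$-spread. Theorem~\ref{thm:spread} covers $\#\cX\le3$. For $\#\cX=4$, denote vectors by their supports, let $\{a,b,c,d\}=[4]$, and use the following weights:
\[
\begin{array}{c|ccc}
\text{lines}&\{ab,acd,bcd\}&\{ab,cd,1234\}&\{ab,ac,bc\}\\ \hline
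\text{number}&6&3&4\\
\text{weight}&1/3&1/3&1/6
\end{array}
\]
A point of Hamming weight three lies on three lines of the first kind. The point $1234$ lies on the three lines of the second kind. A point of Hamming weight two lies on one line of each of the first two kinds and on two lines of the third. So each of these points is covered with weight one, and no $\vek e_a$ is covered.

In both cases, summing over $\vek x\ne\vek p$ gives $(2^t-1)\sum_F\alpha_F=c(\cV)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
The inequality of $\cQ(r,m)$ indexed by $\cI$ gives the upper bound on the total rate. For $i\in\cI$, the vector $\vek 1_{\cI}+\frac{n-\#\cI}{D-1}\vek e_i$ attains this bound, and it lies in $\cS(\G)$ by Theorem~\ref{thm:main}(a).

All vectors listed in the convex hull satisfy~\eqref{eq:cap}. Conversely, a vector satisfying~\eqref{eq:cap} is a convex combination of $\vek y=(y_1,\dots,y_k)$ and the vectors $\vek y+\frac{n-Y}{D-1}\vek e_i$ with $y_i=1$. These vectors are affine functions of $\vek y$. It remains to write $\vek y$ as a convex combination of $0/1$-vectors, each of which equals one wherever $\vek y$ does.
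\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
Put $y_i=\min\{\lambda_i,\mu_{\vek p_i}\}$, and define $z_i$, $Y$, and $Z$ as before. The stated inequality reads $Y+(D-1)Z\le n-\delta$. It is necessary by~\eqref{eq:load}, with the total capacity $n-\delta$ in place of $n$.

For sufficiency, give rate $y_i$ to $\{\vek p_i\}$. The free capacities $c$ satisfy $c(\cV)=n-\delta-Y\ge n-2^{m-r-1}$, and $c(\vek p_i)=0$ whenever $z_i>0$. Hence Corollary~\ref{cor:fill}(i) applies. The allocation in the proof of Theorem~\ref{thm:main}, with $n-\delta-Y$ in place of $n-Y$, serves $\blam$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
The information points are affinely independent, so we may take $\vek p_1=\vek 0$ and $\{\vek p_2,\vek p_3,\vek p_4\}$ to be the unit vectors of $\F_2^3$. In particular, all systematic matrices have the same region, and it is invariant under permuting the files. It is proved in~\cite{kks} that the inequalities are valid, and that the vectors $\frac{10}3\vek e_i$, $3\vek e_i+\vek e_j$ for $i\ne j$, and $\frac43\vek 1$ can be served.

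Assume that $\lambda_1\ge\dots\ge\lambda_4\ge\lambda_5:=0$, and put $\tau_j=\lambda_j-\lambda_{j+1}\ge0$. The inequalities reduce to
\[
\tau_1+2\tau_2+3\tau_3+3\tau_4\le4,\qquad3\tau_1+4\tau_2+5\tau_3+6\tau_4\le10 .
\]
A vertex of this polytope has at most two non-zero entries $\tau_j$. In terms of $\blam$, the non-zero vertices are
\[
(\tfrac{10}3,0,0,0),\ \ (2,2,0,0),\ \ (\tfrac43,\tfrac43,\tfrac43,0),\ \ \tfrac43\vek 1,\ \ (3,1,0,0),\ \ (3,\tfrac12,\tfrac12,0),\ \ (\tfrac83,\tfrac23,\tfrac23,\tfrac23).
\]
All but the last are dominated by convex combinations of the vectors served in~\cite{kks}.

For the last, give rate $1$ to $\{\vek p_1\}$ and rate $\frac23$ to each of $\{\vek p_2\}$, $\{\vek p_3\}$, $\{\vek p_4\}$. For $f_1$, also give rate $\frac13$ to each set $\{\vek p_l,\vek 1+\vek p_l,\vek 1\}$ with $l=2,3,4$, and rate $\frac23$ to the set of the three vectors of Hamming weight two. Every server has load one, and $f_1$ receives $1+1+\frac23=\frac83$.
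\end{proof}

\end{document}
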